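# A PHASE TRANSITION AT $n=d^{3/2}$ IN CONVEX NEURAL PREFERENCE LEARNING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A two-layer ReLU reward head can be fitted to pairwise comparisons by a convex program over sampled activation patterns. Existing guarantees for this estimator assume a restricted eigenvalue condition in a norm induced by the activation cones. We determine its worst-case error on Gaussian representations without such an assumption. Consider $n$ comparisons in dimension $d$ and rewards supported on $s$ of $P$ patterns, with $n$ and $P$ polynomial in $d$. The minimax rate is $sd/n$. We prove that, up to logarithmic factors, the optimally tuned estimator has worst-case squared error
$$\frac{sd}{n}+\min\Big\{\frac Pn,\ \frac{sn}{d^2},\ 1\Big\}.$$
With many patterns, it is therefore minimax optimal until $n\approx d^{3/2}$, after which additional comparisons increase its error. The lower bound holds simultaneously along the regularization path, so it covers every tuning rule. For one fixed two-neuron reward, the best error on the path is about $d^{-1/2}$ at $n=d^{3/2}$ and at least of order $1/\log^2d$ at $n=d^2$. Imposing the cone constraints only after fitting restores the minimax rate, both in and out of sample.

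## 1 INTRODUCTION

Reward models are usually estimated from binary comparisons under the model of Bradley & Terry (1952). For a linear head on fixed representations, the finite-sample error is well understood (Zhu et al., 2023; Yao et al., 2025). For a two-layer ReLU head, the reformulation of Pilanci & Ergen (2020) turns training with weight decay into a convex program. It has one block of variables for each activation pattern, constrained to the cone of weights producing that pattern. In practice the patterns are sampled at random, an approach brought to preference learning by Feng & Pilanci (2026).

The closest work to ours is Anonymous (2026). For rewards supported on $s$ of $P$ patterns, it proves an error bound of order $s[d+\log(P/s)]/(\kappa n)$, and a minimax lower bound that matches it when the design constants are fixed. Here $\kappa$ is a restricted eigenvalue measured in the *induced pattern norm*, the least cost of writing a vector as a difference of two elements of an activation cone. Mishkin et al. (2022) introduced these decompositions and showed that their cost can be arbitrarily large. For Gaussian data with $n/d$ fixed, Kim & Pilanci (2024) bounded the cost by a factor $O(\sqrt{\log n})$ and deduced guarantees for the training objective. Wang et al. (2022) studied exact recovery of planted neurons by related programs.

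These results do not determine the error of the estimator when $n/d$ grows. Each new comparison adds two constraints to every cone, so the penalty changes with the sample size. Showing that $\kappa$ is small would not settle the matter either, since a smaller regularization parameter might compensate. We therefore ask: *as the activation cones shrink, can the regularization parameter be retuned so that the convex estimator remains minimax optimal?*

We show that retuning succeeds up to $n\approx d^{3/2}$ and, when there are many patterns, fails beyond that point. The penalty charges $1$ per unit along the sampled direction of a pattern and about $n/d$ per unit across it. Suppressing noise along these directions requires $\lambda\gtrsim n^{-1/2}$. Estimating the transverse coordinates at the minimax rate requires $\lambda\lesssim(d/n)^{3/2}$. The two requirements conflict when $n\gg d^{3/2}$. We make this precise through upper and lower bounds for the whole regularization path. To our knowledge, they are the first matching bounds, up to logarithms, for the optimally tuned error of this estimator.

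Our lower bound adapts the noise barrier and large-signal bias of Bellec (2018) to a constrained logistic loss. Zhang et al. (2017) constructed designs on which separable penalties fail under every tuning, and Nakkiran et al. (2021) showed that optimal tuning makes isotropic ridge regression monotone in the sample size. Here the representations are isotropic Gaussian, yet the optimally tuned error rises with the sample size by a power of $d$.

## 2 CONVEX NEURAL PREFERENCE LEARNING

### 2.1 Preference model and reward class

We use the model and estimator of Anonymous (2026). Comparison $i\in[n]$ consists of representations $x_{i1},x_{i0}\in\mathbb R^d$ and a label $Y_i\in\{-1,1\}$. The representations form the rows of $X\in\mathbb R^{2n\times d}$. Given unit vectors $g_1,\dots,g_P$, called gates, and $u=(u_1,\dots,u_P)\in\mathbb R^{dP}$, define
$$f_u(x)=\sum_{p=1}^P\mathbf 1\{g_p^\top x\ge0\}\,u_p^\top x,\qquad (Au)_i=f_u(x_{i1})-f_u(x_{i0}).$$
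Write $A=[A_1\cdots A_P]$. Conditionally on $X$ and the gates, the labels are independent with
$$\mathbb P(Y_i=1)=\sigma(\eta_i^\star),\qquad \eta^\star=Au^\star,\qquad \sigma(t)=(1+e^{-t})^{-1}.\tag{1}$$
The parameter $u^\star$ belongs to
$$\mathcal F_{s,M}=\{u:\ \text{at most $s$ blocks $u_p$ are nonzero},\ \|Au\|_\infty\le M\}.$$

### 2.2 The convex estimator

Let $D_p=\operatorname{diag}(\mathbf 1\{Xg_p\ge0\})$ and $\mathcal K_p=\{v:(2D_p-I)Xv\ge0\}$. The induced pattern norm and the penalty are
$$\gamma_p(u_p)=\min\{\|v\|_2+\|w\|_2:\ v,w\in\mathcal K_p,\ v-w=u_p\},\qquad\Gamma(u)=\sum_p\gamma_p(u_p).\tag{2}$$
For $\lambda\ge0$, the estimator is any solution of
$$\widehat u_\lambda\in\underset{\|Au\|_\infty\le M}{\arg\min}\ \Big\{\frac1n\sum_{i=1}^n\log\big(1+e^{-Y_i(Au)_i}\big)+\lambda\Gamma(u)\Big\}.\tag{3}$$
Minimizers $(v_p,w_p)$ in (2) give the ReLU network $r_u(x)=\sum_p[(v_p^\top x)_+-(w_p^\top x)_+]$. It agrees with $f_u$ on the rows of $X$, and its balanced weight-decay cost is $\Gamma(u)$.

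Write $\langle a,b\rangle_n=a^\top b/n$ and $\|a\|_n^2=\langle a,a\rangle_n$. Our main criterion is
$$\operatorname{Err}(u)=\|Au-\eta^\star\|_n^2.$$
We also consider the error of the recovered network on an independent pair $(x_1,x_0)$:
$$\operatorname{Err}_{\rm new}(u)=\mathbb E_{x_1,x_0}\big[(r_u-f_{u^\star})(x_1)-(r_u-f_{u^\star})(x_0)\big]^2.$$

## 3 THEORETICAL ANALYSIS

Fix $M>0$, $\rho\in[0,1)$ and $K\ge2$, and put $L=\log d$. Positive constants $c,C$, with or without subscripts, depend only on $(M,\rho,K)$. The following assumptions hold throughout.

**Assumption 1 (Gaussian design).** *The pairs $(x_{i1},x_{i0})$ are independent and jointly Gaussian, with marginals $N(0,I_d)$ and cross-covariance $\rho I_d$. The gates are independent, uniform on the sphere, and independent of $X$.*

**Assumption 2 (Polynomial scaling).** *The dimension $d$ is sufficiently large, $1\le s\le P\le d^K$, and $sdL\le n\le d^K$.*

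Assumption 1 is the synthetic design of Anonymous (2026), apart from a global rescaling of $X$ that only rescales $\lambda$. All results below hold on a single event $\mathcal E$, determined by $X$ and the gates and specified in Appendix B, with $\mathbb P(\mathcal E)\ge1-\exp(-cd^{1/3})$. Probabilities in the statements refer to the labels.

### 3.1 The induced pattern norm

Decompose each block as $u_p=\alpha_pg_p+u_p^\perp$ with $u_p^\perp\perp g_p$. We call these its *radial* and *transverse* parts.

**Theorem 1 (Pattern norm).** *For every $p$, each $\alpha g_p+y\in\mathcal K_p$ with $y\perp g_p$ satisfies*
$$\|y\|_2\le C\,\frac dn\,\alpha.\tag{4}$$
*Moreover, for all $u_p\in\mathbb R^d$,*
$$c\Big(|\alpha_p|+\frac nd\|u_p^\perp\|_2\Big)\le\gamma_p(u_p)\le|\alpha_p|+C\,\frac nd\|u_p^\perp\|_2.\tag{5}$$

The radius in (4) is familiar from halfspace learning and random tessellations (Long, 2003; Lybrand et al., 2021). It also shows that the $P$ masks are distinct on $\mathcal E$. The upper bound in (5) says that the cone has width of order $d/n$ in every transverse direction. It removes the logarithm from the decomposition bound of Kim & Pilanci (2024) and allows $n/d$ to grow.

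**Remark 1.** The restricted eigenvalue conditions of Anonymous (2026) imply $\|A_pe\|_n^2\ge\kappa\gamma_p(e)^2$ for an active pattern $p$. Taking $e\perp g_p$ and using $\|A_p\|_{\rm op}\le C\sqrt n$ gives $\kappa\le C(d/n)^2$. On this design, the upper bounds in that paper are thus at least $csn/d$ and do not decay with $n$.

### 3.2 Estimation lower bound

Two regularization levels govern the estimator:
$$\lambda_\parallel=n^{-1/2},\qquad\lambda_\perp=(d/n)^{3/2}.$$
They coincide at $n=d^{3/2}$. Define
$$\Phi(\lambda;\tau_1,\tau_2)=s\Big(\frac{\lambda n}{d}\Big)^2+\frac Pn\mathbf 1\{\lambda<\tau_1\}+\frac{Pd}{n}\mathbf 1\{\lambda<\tau_2\}.$$
Let $a=c_\star/\sqrt L$ for a sufficiently small constant $c_\star$. Call $u^\star\in\mathcal F_{s,M}$ a *transverse reward* if it has exactly $s$ nonzero blocks, each orthogonal to its gate and of norm $a/\sqrt s$.

**Theorem 2 (Estimation lower bound).** *Transverse rewards exist. For each of them, with probability at least $1-1/n$, simultaneously for all $\lambda\ge0$,*
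$$\operatorname{Err}(\widehat u_\lambda)\ge\frac cL\min\Big\{\frac1L,\ \Phi(\lambda;c_0\lambda_\parallel,c_0\lambda_\perp)\Big\}.$$

The first term of $\Phi$ is the shrinkage bias of the transverse coordinates. The second comes from fitting noise with the $P$ radial coordinates, and the third from fitting noise with the transverse ones. Both calibrations in Anonymous (2026) have $\lambda\ge\sqrt{d/n}$. Their worst-case error is therefore at least $c/\log^2d$ at every sample size allowed by Assumption 2.

### 3.3 Estimation upper bound

**Theorem 3 (Estimation upper bound).** *Let $\Phi^+(\lambda)=\Phi(\lambda;C_0\sqrt L\lambda_\parallel,C_0\lambda_\perp)$ for a sufficiently large constant $C_0$. For every $u^\star\in\mathcal F_{s,M}$, with probability at least $1-1/n$, simultaneously for all $\lambda\ge0$,*
$$\operatorname{Err}(\widehat u_\lambda)\le C\min\{1,\Phi^+(\lambda)\}.$$
*If in addition $\lambda\ge C_0\lambda_\perp$ and $\Phi^+(\lambda)\le c$, then $\operatorname{Err}_{\rm new}(\widehat u_\lambda)\le C\Phi^+(\lambda)$.*

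The same three terms thus control the error from above. In particular, a penalty too weak to select patterns may still suppress transverse noise, in which case each superfluous pattern costs $1/n$ rather than $d/n$.

### 3.4 Optimal calibration and the minimax rate

**Corollary 1 (Optimally tuned error).** *Let $\Psi=sd/n+\min\{P/n,\ sn/d^2,\ 1\}$.*

*(i) For every transverse reward, with probability at least $1-1/n$,*
$$\inf_{\lambda\ge0}\operatorname{Err}(\widehat u_\lambda)\ge\frac cL\min\Big\{\Psi,\frac1L\Big\}.$$

*(ii) Let $\lambda$ be whichever of $C_0\lambda_\perp$ and $C_0\max\{\lambda_\perp,\sqrt L\lambda_\parallel\}$ has the smaller value of $\Phi^+$. For every $u^\star\in\mathcal F_{s,M}$, with probability at least $1-1/n$,*
$$\operatorname{Err}(\widehat u_\lambda)\le C\Big[\frac{sd}n+\min\Big\{\frac Pn,\ \frac{snL}{d^2},\ 1\Big\}\Big].$$

The two bounds differ by a factor of at most $CL^2$. Part (i) covers cross-validation, and even an oracle that selects $\lambda$ after seeing $u^\star$ and the labels.

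For comparison, let $\widetilde u$ solve (3) with $\Gamma$ replaced by $\|u\|_{2,1}=\sum_p\|u_p\|_2$ and $\lambda=C_0\sqrt{d/n}$. The cones are then used only to convert $\widetilde u$ into the network $r_{\widetilde u}$. This is the fit-then-decompose procedure of Mishkin et al. (2022).

**Theorem 4 (Minimax rate).** *We have*
$$c\,\frac{sd}n\le\inf_{\widehat\eta}\sup_{u^\star\in\mathcal F_{s,M}}\mathbb E\|\widehat\eta-\eta^\star\|_n^2\le C\,\frac{sd}n.$$
*For every $u^\star\in\mathcal F_{s,M}$, with probability at least $1-1/n$, $\operatorname{Err}(\widetilde u)+\operatorname{Err}_{\rm new}(\widetilde u)\le Csd/n$.*

Consequently, the retuned estimator (3) is minimax optimal up to constants whenever $P\le sd$ or $n\le d^{3/2}/\sqrt L$. In general, up to logarithms, it exceeds the minimax rate by the factor
$$1+\min\Big\{\frac P{sd},\ \frac{n^2}{d^3},\ \frac n{sd}\Big\}.$$
Fit-then-decompose was proposed as a computational approximation to the cone-constrained program. Statistically, it can be better than that program by a power of $d$.

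## 4 EXAMPLES

### 4.1 Three regimes

Table 1 evaluates Corollary 1 for one active pattern. In the middle regime the error is proportional to the number of comparisons.

Table 1: Worst-case error for $s=1$ and $d\le P\le d^2$, omitting logarithms.

| Sample size | Optimal $\lambda$ | Error of (3) | Minimax error |
|---|---|---|---|
| $n\le d^{3/2}$ | $(d/n)^{3/2}$ | $d/n$ | $d/n$ |
| $d^{3/2}\le n\le d\sqrt P$ | $n^{-1/2}$ | $n/d^2$ | $d/n$ |
| $n\ge d\sqrt P$ | $(d/n)^{3/2}$ | $P/n$ | $d/n$ |

The experiments of Anonymous (2026) do not test this transition. They take $P$ at most a small multiple of $sd$, and they reduce the theoretical $\lambda$ by a factor of at least $200$.

### 4.2 A fixed two-neuron reward

The increase in error does not require changing the reward with $n$. Take $K=2$, $s=1$, $P=d^2$, a unit vector $e\perp g_1$, and
$$r^\star(x)=a\big[(d^4g_1^\top x+e^\top x)_+-(d^4g_1^\top x)_+\big].$$
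This equals $a\mathbf 1\{g_1^\top x\ge0\}e^\top x$ unless $d^4|g_1^\top x|\le|e^\top x|$, an event of probability at most $d^{-4}$. Its margins are at most $2a\max_{i,j}|e^\top x_{ij}|$ in absolute value. Hence, for $n\le d^2$ and small $c_\star$, it coincides on the sample with a transverse reward with probability tending to one.

By Corollary 1, its best error on the regularization path is at most $CL/\sqrt d$ for $n=\lceil d^{3/2}\rceil$, and at least $c/L^2$ for $n=d^2$. At the latter sample size, $\widetilde u$ has error at most $C/d$. The large weights are allowed because $\mathcal F_{s,M}$ bounds margins rather than weights. Transverse directions make up $d-1$ of the $d$ coordinates in each block of this class.

## 5 CONCLUSION

We determined, up to logarithms, the optimally tuned worst-case error of the sampled convex Bradley–Terry estimator. A single regularization parameter must control radial noise and transverse bias, and the shrinking cones make these tasks incompatible beyond $n\approx d^{3/2}$ unless $P\lesssim sd$. Our analysis covers Gaussian representations and polynomially many sampled patterns, and our lower bounds concern the observed comparisons. We leave open the exact logarithmic factors and the corresponding rate for the full pattern collection.

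## A PROOF OF THEOREM 1

We prove the claims for one gate $g$ with probability $1-e^{-cd}$. A union bound then covers all gates.

Enumerate the rows of $X$ as $x_1,\dots,x_{2n}$, and set
$$t_j=|g^\top x_j|,\qquad z_j=\operatorname{sign}(g^\top x_j)(I-gg^\top)x_j.$$
For $y\perp g$, we have $\alpha g+y\in\mathcal K$ exactly when $\alpha t_j+z_j^\top y\ge0$ for all $j$. Condition on the values $g^\top x_j$. For any index set $I$, the matrix $Z_I$ with rows $(z_j)_{j\in I}$ then has the law of $\Sigma_I^{1/2}G$. Here $G$ is an $|I|\times(d-1)$ standard Gaussian matrix, and the eigenvalues of $\Sigma_I$ lie in $[1-\rho,1+\rho]$.

**Part 1. Outer radius.** Use only the $n$ independent rows $x_{i1}$. Put $m=400d$ and $\tau=6m/n\le1$. Since $\mathbb P(t_j\le\tau)\ge\tau/3$, Chernoff's inequality gives a set $J$ of $m$ such rows with $t_j\le\tau$, with probability $1-e^{-cd}$.

By symmetrization and contraction, the variable
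$$\inf_{y\perp g,\ \|y\|_2=1}\ \frac1m\sum_{j\in J}(-z_j^\top y)_+$$
has conditional mean at least $(2\pi)^{-1/2}-2\sqrt{d/m}>0.29$. It is $m^{-1/2}$-Lipschitz in $Z_J$, so it exceeds $1/5$ with probability $1-e^{-cd}$. Thus every $\alpha g+y\in\mathcal K$ satisfies $\alpha t_j\ge\|y\|_2/5$ for some $j\in J$. This proves (4).

If $u=v-w$ with $v,w\in\mathcal K$, then (4) gives $\|u^\perp\|_2\le C(d/n)(\|v\|_2+\|w\|_2)$. Together with $\gamma(u)\ge\|u\|_2$, this proves the lower bound in (5).

**Part 2. Width in every direction.** We use the block decomposition of Candès et al. (2006), in the weighted form of Rauhut & Ward (2016). Relabel all rows so that $t_1\le\dots\le t_{2n}$, and let $k=\lceil d/400\rceil$.

Before relabeling, any $j$ of the projections onto $g$ have joint density at most $C^j$. For small $c'$, it follows that
$$\mathbb P(t_j\le c'j/n)\le\binom{2n}{j}(2Cc'j/n)^j\le e^{-j}.$$
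Hence, with probability $1-e^{-cd}$,
$$t_j\ge c'j/n\quad\text{for all }j>k.\tag{6}$$

Set $\omega_j=\min\{k,\max\{1,j/k\}\}$ and $\omega(I)=\sum_{j\in I}\omega_j$. We have $\sum_je^{-\omega_j}\le k+2ne^{-k}\le2k$. The number of sets with $\omega(I)\le3k$ is therefore at most
$$e^{3k}\prod_j(1+e^{-\omega_j})\le e^{5k}.$$
Each such set has at most $3k$ elements. The singular values of the corresponding $G$ lie within $\sqrt{3k}+\sqrt d/4$ of $\sqrt{d-1}$, except with probability $2e^{-d/32}$. A union bound gives, with probability $1-e^{-cd}$,
$$c\sqrt d\,\|\nu\|_2\le\|Z_I^\top\nu\|_2\le C\sqrt d\,\|\nu\|_2\quad\text{whenever }\omega(I)\le3k,\ \nu\in\mathbb R^I.\tag{7}$$

Let $\nu\in\mathbb R_+^{2n}$ satisfy $\sum_j\nu_jz_j=0$, and put $I_0=[k]$. Sort the other indices by decreasing $\nu_j$. Cut them into consecutive blocks $I_1,I_2,\dots$, closing a block as soon as its weight reaches $k$. Each block has weight at most $2k$, and all but the last have weight at least $k$. For $l\ge1$,
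$$\|\nu_{I_{l+1}}\|_2\le\sqrt{2k}\min_{j\in I_l}\nu_j\le\sqrt{2/k}\sum_{j\in I_l}\omega_j\nu_j.$$
Therefore $U:=\sum_{l\ge2}\|\nu_{I_l}\|_2\le\sqrt{2/k}\sum_{j>k}(j/k)\nu_j$. Also, (7) and $\sum_j\nu_jz_j=0$ imply $\|\nu_{I_0\cup I_1}\|_2\le CU$. For any unit $e\perp g$, blockwise Cauchy–Schwarz with (7), followed by (6), gives
$$\sum_j\nu_j|z_j^\top e|\le C\sqrt d\,U\le\alpha_0\sum_j\nu_jt_j,\qquad\alpha_0=C'n/d.$$

This holds for every such $\nu$. By Farkas' lemma, there is $y\perp g$ with $\alpha_0t_j+z_j^\top y\ge|z_j^\top e|$ for all $j$. Both $w=\alpha_0g+y$ and $w+e$ then belong to $\mathcal K$, and (4) bounds their norms by $C\alpha_0$. Hence $\gamma(e)\le Cn/d$. Since $\gamma(g)=1$, the triangle inequality completes the proof. □

## B TECHNICAL LEMMAS

Standard Gaussian and spherical concentration give, with probability $1-\exp(-cd^{1/3})$,
$$\begin{gathered}\|X\|_{\rm op}\le C\sqrt n,\qquad\max_{i,j}\|x_{ij}\|_2\le2\sqrt d,\qquad\max_{p\ne q}|g_p^\top g_q|\le d^{-1/3},\\ \Big\|\sum_{p\le k}g_pg_p^\top\Big\|_{\rm op}\le C(1+k/d)\quad\text{for all }k\le P.\end{gathered}\tag{8}$$
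We define $\mathcal E$ as the intersection of (8), the events of Appendix A, and the event of Lemma 3 below.

We use the following published results. Below, $\epsilon$ denotes a vector of independent random signs.

- *Convex concentration* (Boucheron et al., 2013). If $\zeta$ has independent entries in $[-1,1]$ and $\phi$ is convex and 1-Lipschitz, then $\mathbb P(|\phi(\zeta)-\mathbb E\phi(\zeta)|>t)\le Ce^{-ct^2}$.
- *Bernoulli minoration* (Talagrand, 2021, Chapter 6). If $h_1,\dots,h_N\in\mathbb R^n$ have pairwise Euclidean distances at least $r$ and satisfy $\|h_l\|_\infty\le b$, then $\mathbb E\max_l\epsilon^\top h_l\ge c\min\{r\sqrt{\log N},r^2/b\}$.

Put $R(u)=\sum_p|\alpha_p|$ and $T(u)=\sum_p\|u_p^\perp\|_2$. Define three dimensions and seminorms:
$$\begin{aligned}m_0&=d,&N_0&=\sqrt{L/n}\,R+\sqrt{d/n}\,T,\\ m_1&=P+d,&N_1&=\sqrt{d/n}\,T,\\ m_2&=Pd,&N_2&=0.\end{aligned}$$
Theorem 1 implies
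$$T\le C(d/n)\Gamma,\qquad N_1\le C\lambda_\perp\Gamma,\qquad N_0\le C(\lambda_\perp+\sqrt L\lambda_\parallel)\Gamma.\tag{9}$$

**Lemma 1 (Score bound).** *Suppose $\|X\|_{\rm op}\le C\sqrt n$, and let $\zeta$ have independent centered entries in $[-1,1]$. For $j\in\{0,1,2\}$, let $W_j$ be the least number such that*
$$|\langle\zeta,Au\rangle_n|\le W_j\big[\sqrt{m_j/n}\,\|Au\|_n+N_j(u)\big]\quad\text{for all }u.$$
*Then $\mathbb P(W_j>Ct)\le n^{-2t^2}$ for $t\ge1$. In particular, $\mathbb EW_j\le C$.*

*Proof.* For $j=0,1,2$, let $\Pi$ be the orthogonal projection onto $\{0\}$, $\operatorname{span}\{A_pg_p:p\le P\}$, and $\operatorname{range}(A)$, respectively. Then
$$\zeta^\top Au=(\Pi\zeta)^\top Au+\sum_p\alpha_p\,\zeta^\top(I-\Pi)A_pg_p+\sum_p\zeta^\top(I-\Pi)A_pu_p^\perp.$$
The first sum vanishes for $j\ge1$, and the second vanishes for $j=2$.

For any fixed matrix $H$, convex concentration gives $\|H\zeta\|_2\le\|H\|_F+Ct\sqrt L\|H\|_{\rm op}$, except with probability $n^{-2t^2}/(2P+1)$. Since $\|A_p\|_{\rm op}\le C\sqrt n$, a union bound yields, for all $p$,
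$$\|\Pi\zeta\|_2\le Ct\sqrt{m_j},\qquad|\zeta^\top A_pg_p|\le Ct\sqrt{nL},\qquad\|A_p^\top(I-\Pi)\zeta\|_2\le Ct\sqrt{nd}.$$
Substitution proves the claim. □

Let $F_u=f_u(x_1)-f_u(x_0)$ for an independent pair. The next lemma uses the near orthogonality of high-degree components of random neurons, an idea also used by Ghorbani et al. (2021).

**Lemma 2 (Moment equivalence).** *If $|g_p^\top g_q|\le d^{-1/3}$ for all $p\ne q$, then for every $u$,*
$$\|F_u\|_{L^2}\ge c\|u\|_2,\qquad\|F_u\|_{L^1}\ge c\|F_u\|_{L^2}.$$

*Proof.* Let $x\sim N(0,I_d)$ and $t_p=g_p^\top x$. Let $h_l$ be the orthonormal Hermite polynomials, and fix an even integer $k\ge6K+8$.

First, we prove a decorrelation estimate. Let $\phi$ be orthogonal to all polynomials of degree at most $k-2$. Let $H$ be a function of $(t_q)_{q\in Q}$, where $|Q|\le3$ and $p\notin Q$. Let $\pi$ be a product of at most four linear forms, each of norm at most one. Then
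$$|\mathbb E[\phi(t_p)H\pi]|\le\frac{C}{dP^2}\|\phi\|_{L^4}\|H\|_{L^4}.\tag{10}$$
To see this, condition on $t_p$ and $(t_q)_{q\in Q}$. The Gram matrix of these gates is close to the identity, so the conditional mean of $\pi$ is a polynomial of degree at most four with bounded coefficients. For $b\le4$, the function $t^b\phi(t)$ has no Hermite component of degree below $k-5$. The projection of $g_p$ onto $\operatorname{span}\{g_q:q\in Q\}$ has norm at most $2d^{-1/3}$. Mehler's formula therefore gives
$$\big\|\mathbb E[t_p^b\phi(t_p)\mid(t_q)_{q\in Q}]\big\|_{L^2}\le C(2d^{-1/3})^{k-5}\|\phi\|_{L^4}\le Cd^{-2K-1}\|\phi\|_{L^4}.$$
Applying Cauchy–Schwarz to each monomial proves (10).

Second, we bound the variance from below. Consider the centered test function
$$\varphi_u=\sum_p\big[\alpha_ph_k(t_p)+h_{k-1}(t_p)\,x^\top u_p^\perp\big].$$
For $t\sim N(0,1)$, the coefficient $b_k=\mathbb E[t_+h_k(t)]$ is nonzero because $k$ is even. Integration by parts gives $\mathbb E[\mathbf 1\{t\ge0\}h_{k-1}(t)]=\sqrt k\,b_k$. Computing the diagonal terms and applying (10) to the others, we obtain
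$$\mathbb E\varphi_u^2\le2\|u\|_2^2,\qquad\mathbb E[f_u\varphi_u]=b_k\sum_p\big(\alpha_p^2+\sqrt k\,\|u_p^\perp\|_2^2\big)+O(\|u\|_2^2/d).$$
Thus $\bar f=f_u-\mathbb Ef_u$ satisfies $\|\bar f\|_{L^2}\ge c\|u\|_2$.

Third, we bound the fourth moment. Let $\psi$ be $\mathbf 1\{t\ge0\}$ minus its Hermite expansion through degree $k-1$. Put $e_u=\sum_p\psi(t_p)x^\top u_p$, and expand $\mathbb Ee_u^4$ over quadruples of indices. By Hölder's inequality, quadruples in which every index is repeated contribute at most $C\|u\|_2^4$. By (10), the others contribute at most
$$\frac{C}{dP^2}\Big(\sum_p\|u_p\|_2\Big)^4\le C\|u\|_2^4.$$
Hence $\|e_u\|_{L^4}\le C\|\bar f\|_{L^2}$. The remainder $\bar f-e_u$ is a polynomial of degree at most $k$. Gaussian hypercontractivity gives $\|\bar f-e_u\|_{L^4}\le3^{k/2}\|\bar f-e_u\|_{L^2}$, and so $\|\bar f\|_{L^4}\le C\|\bar f\|_{L^2}$.

Finally, Mehler's formula gives $\|F_u\|_{L^2}^2\ge2(1-\rho)\|\bar f\|_{L^2}^2$, while $\|F_u\|_{L^4}\le2\|\bar f\|_{L^4}$. The inequality $\|F_u\|_{L^1}\ge\|F_u\|_{L^2}^3/\|F_u\|_{L^4}^2$ completes the proof. □

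**Lemma 3 (Empirical lower bound).** *Fix gates as in Lemma 2. There is $c_1>0$ such that, with probability $1-e^{-cn}$ over $X$, for each $j$ with $m_j\le c_1n$ and all $u$,*
$$\|u\|_2+\|F_u\|_{L^2}\le C\big[\|Au\|_n+N_j(u)\big].$$

*Proof.* The argument is a variant of the small-ball method (Mendelson, 2015). Let $\theta\in(0,1]$ be the constant in the second inequality of Lemma 2, and let $\varepsilon\le\theta/4$ be a small constant. By homogeneity and Lemma 2, it suffices to exclude the event $\mathcal B$ that some $u$ satisfies
$$\|F_u\|_{L^2}=1,\qquad\|Au\|_n\le\varepsilon,\qquad N_j(u)\le\varepsilon.$$

Build $A'$ from an independent sample with the same gates. For fixed $u$ with $\|F_u\|_{L^2}=1$, the Chebyshev and Markov inequalities show that $\|A'u\|_1/n\ge\theta/2$ and $\|A'u\|_n\le2$ with probability at least $1/2$. The set
$$\mathcal T=\{u:\ \|Au\|_n^2+\|A'u\|_n^2\le5,\ N_j(u)\le\varepsilon\}$$
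is unchanged when any comparison is exchanged between the samples. Hence
$$\mathbb P(\mathcal B)\le2\,\mathbb P(U\ge\theta/4),\qquad U=\sup_{u\in\mathcal T}\frac1n\sum_i\epsilon_i\big(|(A'u)_i|-|(Au)_i|\big).$$

Both samples have operator norm at most $C\sqrt n$, except with probability $e^{-cn}$. Condition on such samples. Contraction and Lemma 1 give $\mathbb E_\epsilon U\le C(\sqrt{c_1}+\varepsilon)$, which is at most $\theta/8$ for small $c_1$ and $\varepsilon$. As a function of the signs, $U$ is convex and $\sqrt{5/n}$-Lipschitz. Convex concentration finishes the proof. □

We now construct test vectors in two kinds of subspace $V\subset\mathbb R^{dP}$.

- A *transverse subspace* consists of all $u$ supported on the first $k$ blocks with every $\alpha_p=0$. Here $1\le k\le\min\{P,n/(dL)\}$.
- For $P\ge d$, the *radial subspace* consists of all $u$ supported on the first $k=\min\{P,\lfloor c_2n/L\rfloor\}$ blocks with every $u_p^\perp=0$. Here $c_2$ is a small constant.

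In both cases, $D=\dim V$ satisfies $cd\le D\le n/L$. Let $\xi_i=\mathbf 1\{Y_i=1\}-\sigma(\eta_i^\star)$ and $\mu_M=\sigma(M)\sigma(-M)$.

**Lemma 4 (Bounded packings).** *On $\mathcal E$, each such $V$ contains a set $\mathcal Q$ of unit vectors, each with $k$ blocks of norm $k^{-1/2}$, such that $\log|\mathcal Q|\ge cD$ and*
$$\|Au\|_\infty\le C\sqrt L,\qquad\|Au\|_n\le C,\qquad\|A(u-u')\|_n\ge c$$
*for distinct $u,u'\in\mathcal Q$. For each $u^\star\in\mathcal F_{s,M}$, with probability $1-e^{-cd}$,*
$$\max_{u\in\pm\mathcal Q}\langle\xi,Au\rangle_n\ge c\sqrt{D/n}.\tag{11}$$

*Proof.* On $V$ we have $N_0(u)\le\max\{L^{-1/2},\sqrt{c_2}\}\|u\|_2$. For small $c_2$, Lemma 3 thus gives $\|Au\|_n\ge c\|u\|_2$ on $V$. By (8), each row of $A$ restricted to $V$ has squared norm at most $CD$.

Choose an orthonormal basis of $V$ whose vectors are each supported on one block. Give its vectors independent coefficients $\pm D^{-1/2}$. By the Hoeffding and Markov inequalities, at least half of the $2^D$ choices satisfy the two upper bounds. A Hamming ball of radius $D/4$ contains at most $2^De^{-D/8}$ choices. Greedy selection therefore gives at least $e^{D/8}/2$ admissible vectors at pairwise Euclidean distance at least one. They form $\mathcal Q$.

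Let $\xi'$ be an independent copy of $\xi$. Since $\mathbb E|\xi_i-\xi_i'|\ge2\mu_M$, symmetrization, Jensen's inequality and contraction give the first inequality in
$$\mathbb E\max_{u\in\pm\mathcal Q}\xi^\top Au\ \ge\ \mu_M\,\mathbb E\max_{u\in\pm\mathcal Q}\epsilon^\top Au\ \ge\ c\min\{\sqrt{nD},\,n/\sqrt L\}=c\sqrt{nD}.$$
The second is Bernoulli minoration. The maximum is convex and $C\sqrt n$-Lipschitz in $\xi$, so convex concentration proves (11). □

## C PROOF OF THEOREM 2

Choose $c_\star$ small enough that $a\|Au\|_\infty\le M$ for all vectors in Lemma 4. For the transverse subspace with $k=s$, every element of $a\mathcal Q$ is then a transverse reward. This proves existence.

Fix any transverse reward. With probability at least $1-1/n$, the following hold together:

- $|\langle\xi,\eta^\star\rangle_n|\le C\sqrt{L/n}$, by Hoeffding's inequality;
- (11) for the transverse subspace with $k=\min\{P,\lfloor n/(dL)\rfloor\}$;
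- (11) for the radial subspace, if $P\ge d$.

The rest of the argument is deterministic and applies to every $\lambda$. Write $\widehat u=\widehat u_\lambda$, $\widehat\eta=A\widehat u$, $\delta=\|\widehat\eta-\eta^\star\|_n$, and $\bar\delta=\delta+\sqrt{L/n}$.

First, we derive a basic inequality. The residual $e_i=\mathbf 1\{Y_i=1\}-\sigma(\widehat\eta_i)$ satisfies $\|e\|_n\le1$ and $\|e-\xi\|_n\le\delta/4$. For every $u$ with $\|Au\|_\infty\le M$, first-order optimality in (3) gives
$$\lambda\Gamma(u)-\lambda\Gamma(\widehat u)\ge\langle e,Au-\widehat\eta\rangle_n\ge\langle\xi,Au-\eta^\star\rangle_n-M\delta/2-\delta.$$
Therefore
$$C\bar\delta\ge\lambda\Gamma(\widehat u)+\langle\xi,Au\rangle_n-\lambda\Gamma(u).\tag{12}$$

Second, we treat the two noise terms. Let $u$ attain the maximum in (11) for the transverse subspace. Theorem 1 gives
$$\Gamma(u)\le C\sqrt k\,n/d=C\lambda_\perp^{-1}\sqrt{kd/n}.$$
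If $\lambda<c_0\lambda_\perp$ and $c_0$ is small, inserting $au$ in (12) yields $\bar\delta\ge ca\sqrt{kd/n}$. Thus
$$\bar\delta^2\ge\frac cL\min\Big\{\frac{Pd}n,\frac1L\Big\}\quad\text{if }\lambda<c_0\lambda_\perp.\tag{13}$$
For the radial subspace, the maximizer has $\Gamma(u)=\sqrt k=\lambda_\parallel^{-1}\sqrt{k/n}$. The same argument gives
$$\bar\delta^2\ge\frac cL\min\Big\{\frac Pn,\frac1L\Big\}\quad\text{if }\lambda<c_0\lambda_\parallel\text{ and }P\ge d.\tag{14}$$

Third, we prove the bias bound
$$\bar\delta^2\ge\frac cL\min\Big\{s\Big(\frac{\lambda n}d\Big)^2,\frac1L\Big\}.\tag{15}$$
We may assume $\lambda>0$. Take $j=1$ if $P+d\le c_1n$, and $j=0$ otherwise. The triangle inequality on the active blocks gives $a\sqrt s\le T(\widehat u)+\sqrt s\,\|\widehat u-u^\star\|_2$. By Lemma 3,
$$a\le T(\widehat u)/\sqrt s+C\big[\delta+N_j(\widehat u)+N_j(u^\star)\big].$$
The term $N_j(u^\star)=a\sqrt{sd/n}\le a/\sqrt L$ can be absorbed on the left. Using (9) and $\sqrt{d/n}\le s^{-1/2}$, we get
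$$a\le C\delta+C\,\Gamma(\widehat u)\Big[\frac d{n\sqrt s}+\mathbf 1\{j=0\}\sqrt{\frac Ln}\Big].$$
Taking $u=0$ in (12) gives $\Gamma(\widehat u)\le C\bar\delta/\lambda$, so
$$a\le C\bar\delta\Big[1+\frac{d}{\lambda n\sqrt s}+\mathbf 1\{j=0\}\frac{\sqrt L\,\lambda_\parallel}{\lambda}\Big].$$
This proves (15) if $j=1$ or $\lambda\ge c_0\lambda_\parallel$. In the remaining case, $P>c_1n-d\ge n/L\ge d$. Then (14) gives $\bar\delta^2\ge c/L^2$, which also implies (15).

Finally, $s(\lambda_\perp n/d)^2=sd/n\le1/L$ and $P\ge s$. Thus (13) and (15) imply $\bar\delta^2\ge csd/(nL)$ for every $\lambda$. This extends (14) to $P<d$. For large $d$ it also gives $\bar\delta\ge2\sqrt{L/n}$, and hence $\delta\ge\bar\delta/2$. Combining (13)–(15) proves the theorem. □

## D PROOF OF THEOREM 3

With probability at least $1-1/n$, Lemma 1 for $\zeta=\xi$ gives $W_0,W_1,W_2\le C$. Work on this event. Write $\Delta=\widehat u_\lambda-u^\star$, $\delta=\|A\Delta\|_n$, and $\beta=\lambda\sqrt s\,n/d$, and let $S$ be the support of $u^\star$. Since $\delta\le2M$, we may assume that $\Phi^+=\Phi^+(\lambda)$ is below a small constant.

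Choose
$$j=\begin{cases}2,&\lambda<C_0\lambda_\perp,\\1,&C_0\lambda_\perp\le\lambda<C_0\sqrt L\lambda_\parallel,\\0,&\text{otherwise}.\end{cases}$$
For large $C_0$, (9) gives $\max\{1,W_j\}N_j\le\lambda\Gamma/2$. Moreover, $\beta^2\le\Phi^+$ and $m_j/n\le\Phi^+$, because $d/n\le\beta^2$ when $j\le1$. In particular, Lemma 3 applies with this $j$.

We use the usual decomposability argument (Lounici et al., 2011). The logistic loss has curvature at least $\mu_M$ on $[-M,M]$. Comparing the objective at $\widehat u_\lambda$ and $u^\star$ gives
$$\frac{\mu_M}2\delta^2\le\langle\xi,A\Delta\rangle_n+2\lambda\Gamma(\Delta_S)-\lambda\Gamma(\Delta).$$
By Lemma 1,
$$\mu_M\delta^2+\lambda\Gamma(\Delta)\le C\sqrt{m_j/n}\,\delta+4\lambda\Gamma(\Delta_S).$$
Theorem 1 and Lemma 3 give
$$\lambda\Gamma(\Delta_S)\le C\beta\|\Delta\|_2\le C\beta\,[\delta+\lambda\Gamma(\Delta)].$$
Since $\beta$ is small, the last term can be absorbed. Hence $\delta^2+\lambda\Gamma(\Delta)\le C\sqrt{\Phi^+}\,\delta$, and therefore
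$$\delta^2+\lambda\Gamma(\Delta)\le C\Phi^+.\tag{16}$$

It remains to bound the error on a new pair. Let $v=\alpha g_p+y$ be a nonzero element of $\mathcal K_p$, with $y\perp g_p$. The function
$$E_v(x)=(v^\top x)_+-\mathbf 1\{g_p^\top x\ge0\}v^\top x$$
satisfies $|E_v(x)|\le|y^\top x|\,\mathbf 1\{\alpha|g_p^\top x|\le|y^\top x|\}$. The two projections are independent, so (4) gives
$$\mathbb EE_v^2\le C\|y\|_2^3/\alpha\le C\lambda_\perp^2\|v\|_2^2.$$
Summing the $L^2$ norms over the neurons yields, for every $u$,
$$\|r_u-f_u\|_{L^2}\le C\lambda_\perp\Gamma(u).\tag{17}$$

Next, $N_0(u^\star)\le\sqrt{2sd/n}\,\|u^\star\|_2\le\sqrt{2/L}\,\|u^\star\|_2$. Lemma 3 thus gives $\|u^\star\|_2\le CM$, and Theorem 1 gives $\lambda\Gamma(u^\star)\le C\beta$. If $\lambda\ge C_0\lambda_\perp$, then Lemma 3, (16) and (17) imply
$$\operatorname{Err}_{\rm new}(\widehat u_\lambda)^{1/2}\le\|F_\Delta\|_{L^2}+C\lambda_\perp\Gamma(\widehat u_\lambda)\le C\big[\delta+\lambda\Gamma(\Delta)+\lambda\Gamma(u^\star)\big]\le C\sqrt{\Phi^+}.\qquad□$$

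## E PROOF OF COROLLARY 1

Let $\Phi^-(\lambda)=\Phi(\lambda;c_0\lambda_\parallel,c_0\lambda_\perp)$. Comparing $\lambda$ with $c_0\lambda_\perp$ shows that $\Phi^-(\lambda)\ge\min\{Pd/n,c_0^2sd/n\}\ge csd/n$. Comparing it with $c_0\lambda_\parallel$ shows that $\Phi^-(\lambda)\ge\min\{P/n,c_0^2sn/d^2\}$. Thus $\Phi^-(\lambda)\ge c\Psi$ for all $\lambda$, and Theorem 2 gives (i).

For the two calibrations in (ii), $\Phi^+$ is at most $C(sd+P)/n$ and $C(sd/n+snL/d^2)$, respectively. Theorem 3 gives (ii). □

## F PROOF OF THEOREM 4

For the lower bound, take the packing of Lemma 4 in the transverse subspace with $k=s$, and multiply it by $b=c'\sqrt{sd/n}\le c'/\sqrt L$. For small $c'$, the resulting set lies in $\mathcal F_{s,M}$. It has at least $e^{csd}$ elements, whose margin vectors are separated by $cb$ in $\|\cdot\|_n$.

Since $\sigma'\le1/4$, the Kullback–Leibler divergence between the label laws with margins $\eta$ and $\eta'$ is at most $n\|\eta-\eta'\|_n^2/8$. On the packing, this is at most $C(c')^2sd$. For small $c'$, Fano's inequality gives minimax risk at least $cb^2$, which is of order $sd/n$.

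For the upper bound, repeat Appendix D with $j=0$, the penalty $\|\cdot\|_{2,1}$, and $\lambda=C_0\sqrt{d/n}$. Now $\beta=\lambda\sqrt s\le C_0/\sqrt L$ is small. Besides decomposability, the proof uses only the following properties of the penalty:
$$N_0(u)\le\frac{\sqrt2}{C_0}\lambda\|u\|_{2,1},\qquad\lambda\|u_S\|_{2,1}\le\beta\|u\|_2,\qquad\lambda_\perp\Gamma(u)\le C\lambda\|u\|_{2,1}.$$
The first two follow from Cauchy–Schwarz, and the third from Theorem 1. With probability at least $1-1/n$, we obtain
$$\operatorname{Err}(\widetilde u)+\operatorname{Err}_{\rm new}(\widetilde u)\le C(d/n+\beta^2)\le Csd/n.$$
Since $\operatorname{Err}(\widetilde u)\le4M^2$ always, its expectation is also at most $Csd/n$. □
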